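\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,booktabs}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bme}{\hat\sigma^2_{\mathrm{BM},f}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\N}{N}

\title{Asymptotic normality of the MCMC variance estimator:\\
a short proof of the central limit theorem for batch means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch means are a standard way to estimate the asymptotic variance of an MCMC average. Chakraborty, Bhattacharya and Khare showed that the resulting estimator is asymptotically normal when the chain is stationary, reversible and geometrically ergodic, and the function being averaged has eight moments. We give a short and elementary proof of their theorem. A three-term covariance identity shows that the squared batch means may be treated as independent, and Lyapunov's classical theorem then applies. No limit theorem for dependent arrays, strong approximation, or expansion of fourth moments is needed. The same argument works with $4+\delta$ moments, does not depend on reversibility, and gives the limit for batches of size $n^{1/3}$.
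\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates an integral $E_\pi f=\int_\X f\,d\Pi$ by the average $\bar f_n=n^{-1}\sum_{j=1}^n f(X_j)$ along a Markov chain $(X_j)_{j\ge1}$ with invariant distribution $\Pi$. The error is described by the ordinary Markov chain central limit theorem (CLT). If the chain is stationary, reversible and geometrically ergodic, and $E_\pi f^2<\infty$, then \cite{KV,RR}
\begin{equation}\label{mc_clt}
\sqrt n\,(\bar f_n-E_\pi f)\xrightarrow{d}\N(0,\sigma_f^2),
\qquad
\sigma_f^2=\gamma_0+2\sum_{h=1}^\infty\gamma_h,
\end{equation}
where $\gamma_h=\cov(f(X_1),f(X_{1+h}))$. The \emph{MCMC variance} $\sigma_f^2$ usually has to be estimated from the same run. To do so, cut a run of length $n=a_nb_n$ into $a_n$ consecutive batches of length $b_n$, and let $\bar Z_k$ be the average of $f(X_j)$ over batch $k$. The \emph{batch means estimator} is
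\begin{equation}\label{defn_bme}
\bme=\frac{b_n}{a_n-1}\sum_{k=1}^{a_n}\left(\bar Z_k-\bar f_n\right)^2 .
\end{equation}

The consistency, bias and variance of this estimator and its relatives are well studied; see, e.g., \cite{Carlstein,CGM,FJ,PS,SS}. A confidence interval for $\sigma_f^2$ requires a limiting distribution as well. Chakraborty, Bhattacharya and Khare \cite{CBK} proved that $\sqrt{a_n}(\bme-\sigma_f^2)\xrightarrow{d}\N(0,2\sigma_f^4)$ for chains as above, provided that $E_\pi f^8<\infty$, $a_n,b_n\to\infty$ and $\sqrt{a_n}/b_n\to0$. They turn the squared batch means into a martingale difference array by inverting $I-K^{b_n}$, where $K$ is the Markov operator. The conditions of a martingale CLT are then checked in five propositions, two of which expand fourth order moments of the batch means term by term.

Asymptotic normality is also known under other hypotheses. The result of Sherman and Goldsman \cite{SG}, in the Markov chain setting, asks for uniform ergodicity and twelve moments (see the comparison in \cite[Section 5.1.2]{PB}). Damerdji \cite{Damerdji} and, in continuous time, Pengel and Bierkens \cite{PB} start from a strong invariance principle, and need batches long enough to absorb its error. One could also appeal to a general CLT for dependent triangular arrays, such as that of Peligrad \cite{Peligrad}. This moves the treatment of dependence into the cited theorem, and the variance of the estimator must still be computed.

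Our aim is to prove the theorem of \cite{CBK} directly (Theorem~\ref{thm_clt}). If the batches were independent, it would follow from Lyapunov's CLT, and the constant $2\sigma_f^4$ would simply be the variance of the square of an $\N(0,\sigma_f^2)$ variable. We show that dependence changes the relevant characteristic function by only $O(b_n^{-1/4})$. This takes one identity, \eqref{key} below.

Section~\ref{sec_clt} contains the theorem and its proof. Section~\ref{sec_illus} works out the limit in a toy example. The two elementary estimates used in the proof are established in the Appendix.

\section{The Central Limit Theorem for the Batch Means Estimator}\label{sec_clt}

We begin with notation and the known facts that we use. Let $(X_j)_{j\ge1}$ be a stationary Markov chain on $(\X,\mathcal F)$ with transition function $K$ and invariant distribution $\Pi$. As usual, $\mathcal F$ is taken to be countably generated. The chain is reversible if $\Pi(dx)K(x,dy)=\Pi(dy)K(y,dx)$. It is geometrically ergodic if, for some $\kappa<1$ and some finite function $Q$,
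\[
\|K^m(x,\cdot)-\Pi\|_{\mathrm{TV}}:=\sup_{A\in\mathcal F}|K^m(x,A)-\Pi(A)|\le Q(x)\kappa^m
\qquad(x\in\X,\ m\ge1).
\]
We write $\|\cdot\|_p$ for the $L^p$ norm, both of random variables and of functions on $(\X,\Pi)$. These may be complex valued, and $\cov(U,V)=E(UV)-EU\,EV$. By Jensen's inequality, the operator $Kv(x)=\int v(y)K(x,dy)$ is a contraction on $L^p(\Pi)$ for every $p\ge1$. We read $\N(\mu,0)$ as the point mass at $\mu$.

The proof takes two facts from Markov chain theory, both of which are also used in \cite{CBK}. One is the ordinary CLT \eqref{mc_clt}. The other is the theorem of Roberts and Rosenthal \cite{RR} that, for a reversible geometrically ergodic chain, $K$ has norm less than one on the mean zero functions in $L^2(\Pi)$. We need only the following consequence: there are $C<\infty$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{gap}
\|K^mv-E_\pi v\|_1\le C\lambda^m\|v\|_2\qquad(v\in L^2(\Pi),\ m\ge0).
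\end{equation}

\begin{theorem}\label{thm_clt}
Let the chain $(X_j)_{j\ge1}$ be stationary, reversible and geometrically ergodic, and let $f:\X\to\R$ satisfy $E_\pi|f|^q<\infty$ for some $q>4$. If $a_n\to\infty$, $b_n\to\infty$ and $\sqrt{a_n}/b_n\to c\in[0,\infty)$, then
\[
\sqrt{a_n}\left(\bme-\sigma_f^2\right)\xrightarrow{d}\N\left(-c\,\Gamma_f,\;2\sigma_f^4\right),
\qquad\text{where }\Gamma_f=2\sum_{h=1}^\infty h\gamma_h .
\]
\end{theorem}

Theorem 2.1 of \cite{CBK} is the case $q=8$, $c=0$. (Its moment condition is misprinted as $E_\pi(f^8)>0$ in the arXiv version; the proof there uses $E_\pi(f^8)<\infty$.)

\begin{remark}[\textbf{Proof technique}]
The tools are classical. Dropping a few terms to open a gap between blocks goes back to Bernstein \cite{Bernstein}. Separating the nearest neighbours from the remote past is familiar from Tikhomirov's method \cite{Tikhomirov} and from Lindeberg's method for dependent variables \cite{Neumann,Rio}. The saving here comes from using both inside a single covariance of bounded variables. The estimator itself is never trimmed, so there is no sum of discarded pieces to control. Neither the variance of the estimator nor the covariance of two squared batch means is ever computed.
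\end{remark}

\begin{remark}[\textbf{Reversibility}]
Reversibility enters only through \eqref{mc_clt} and \eqref{gap}, and can be dropped by citing different sources for them. For any geometrically ergodic chain, \eqref{mc_clt} holds when $E_\pi|f|^{2+\delta}<\infty$ for some $\delta>0$ \cite{CG}, and $\int\|K^m(x,\cdot)-\Pi\|_{\mathrm{TV}}\,\Pi(dx)\le C_0\rho^m$ for some $C_0<\infty$ and $\rho\in(0,1)$ \cite{NT}. If $\|v\|_2=1$, writing $v=v1_{\{|v|\le L\}}+v1_{\{|v|>L\}}$ gives $\|K^mv-E_\pi v\|_1\le2LC_0\rho^m+2/L$. The choice $L=\rho^{-m/2}$ yields \eqref{gap} with $\lambda=\sqrt\rho$.
\end{remark}

\begin{remark}[\textbf{Batch size}]
The choice $b_n\sim n^{1/2}$ has $c=0$. The choice $b_n\sim n^{1/3}$, which is not covered in \cite{CBK}, has $c=1$. The limit is then still normal, but is in general not centred; see Section~\ref{sec_illus}.
\end{remark}

From now on the hypotheses of Theorem~\ref{thm_clt} are in force, and we write $a=a_n$ and $b=b_n$. Fix $p\in(4,q)$; for $q=8$ one may take $p=6$. Put $f_0=f-E_\pi f$ and $S_r=\sum_{j=1}^rf_0(X_j)$, with $S_0=0$, and define
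\[
B_k=\frac{S_{kb}-S_{(k-1)b}}{\sqrt b},\qquad s_b^2=EB_1^2,\qquad W_k=B_k^2-s_b^2\qquad(1\le k\le a).
\]
By stationarity, the $W_k$ are identically distributed with mean zero. The first of our two lemmas treats the fluctuations of the estimator.

\begin{lemma}\label{lemma_clt}
As $n\to\infty$, $\displaystyle\frac1{\sqrt a}\sum_{k=1}^aW_k\xrightarrow{d}\N(0,2\sigma_f^4)$.
\end{lemma}

\begin{proof}
Fix $t\in\R$ and set
\[
e_k=\exp\left(\ii tW_k/\sqrt a\right),\qquad\varphi=Ee_1,\qquad P_k=e_1\cdots e_k,\qquad P_0=1 .
\]
We must show that $EP_a\to\exp(-t^2\sigma_f^4)$.

\emph{Independent batches.} By \eqref{mc_clt}, $B_1\xrightarrow{d}\N(0,\sigma_f^2)$, and by Proposition~\ref{prop_moment}, $\|B_1\|_p=O(1)$. Since $p>4$, uniform integrability gives $EB_1^2\to\sigma_f^2$ and $EB_1^4\to3\sigma_f^4$. Thus $EW_1^2\to2\sigma_f^4$, and $W_1$ is bounded in $L^{p/2}$, where $p/2>2$. Lyapunov's CLT for $a$ independent copies of $W_1$ (or Chebyshev's inequality, if $\sigma_f=0$) gives $\varphi^a\to\exp(-t^2\sigma_f^4)$.

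\emph{The cost of dependence.} Since $EP_k-\varphi EP_{k-1}=\cov(P_{k-1},e_k)$ and $|\varphi|\le1$,
\begin{equation}\label{telescope}
|EP_a-\varphi^a|\le\sum_{k=2}^a|\cov(P_{k-1},e_k)| .
\end{equation}
Let $m=\lfloor\sqrt b\rfloor$. Omit the first $m$ terms of batch $k$ to form
\[
B_k'=\frac{S_{kb}-S_{(k-1)b+m}}{\sqrt b},\qquad e_k'=\exp\left(\ii t\,\frac{(B_k')^2-s_b^2}{\sqrt a}\right),
\]
and let $\Delta_k=P_{k-1}-P_{k-2}=P_{k-2}(e_{k-1}-1)$. By bilinearity,
\begin{equation}\label{key}
\cov(P_{k-1},e_k)=\cov(P_{k-2},e_k)+\cov(\Delta_k,e_k')+\cov(\Delta_k,e_k-e_k').
\end{equation}
In each of the first two terms on the right, the two variables are bounded by $2$ and depend on parts of the chain at least $m$ steps apart. These terms are therefore $O(\lambda^m)$, by Proposition~\ref{prop_cov}.

In the third term both variables are small. Proposition~\ref{prop_moment} gives $\|B_k-B_k'\|_4=\|S_m\|_4/\sqrt b=O(b^{-1/4})$ and $\|B_k+B_k'\|_4=O(1)$. Hence, from $|e^{\ii x}-e^{\ii y}|\le|x-y|$ and Schwarz's inequality,
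\begin{align*}
\|\Delta_k\|_2&\le\frac{|t|}{\sqrt a}\,\|W_1\|_2=O(a^{-1/2}),\\
\|e_k-e_k'\|_2&\le\frac{|t|}{\sqrt a}\,\|B_k-B_k'\|_4\,\|B_k+B_k'\|_4=O(a^{-1/2}b^{-1/4}).
\end{align*}
The third term is bounded by the product of these two norms, so it is $O(a^{-1}b^{-1/4})$. All these bounds are uniform in $k$, and \eqref{telescope} becomes
\[
|EP_a-\varphi^a|=O\left(a\lambda^{\lfloor\sqrt b\rfloor}+b^{-1/4}\right).
\]
This tends to zero because $a=O(b^2)$.
\end{proof}

The second lemma is the familiar calculation of the bias; see \cite{CGM,SS} and \cite[Lemma 2.2]{CBK}.

\begin{lemma}\label{lemma_bias}
The series defining $\Gamma_f$ converges absolutely, and $b(s_b^2-\sigma_f^2)\to-\Gamma_f$.
\end{lemma}

\begin{proof}
We have $|\gamma_h|=|E_\pi(f_0K^hf_0)|\le\|f_0\|_2\|K^hf_0\|_p$, which decays geometrically by Proposition~\ref{prop_moment}. Since $bs_b^2=ES_b^2=b\gamma_0+2\sum_{h=1}^{b-1}(b-h)\gamma_h$, dominated convergence gives
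\[
b(s_b^2-\sigma_f^2)=-2\sum_{h=1}^\infty\min(h,b)\,\gamma_h\to-\Gamma_f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_clt}]
Expanding the squares in \eqref{defn_bme} gives $(a-1)\bme=\sum_{k=1}^aB_k^2-S_n^2/n$. Therefore
\[
\frac{a-1}{\sqrt a}\left(\bme-\sigma_f^2\right)
=\frac1{\sqrt a}\sum_{k=1}^aW_k+\frac{\sqrt a}{b}\cdot b\left(s_b^2-\sigma_f^2\right)+\frac{\sigma_f^2-S_n^2/n}{\sqrt a}.
\]
The first term converges in distribution to $\N(0,2\sigma_f^4)$ by Lemma~\ref{lemma_clt}. The second tends to $-c\,\Gamma_f$ by Lemma~\ref{lemma_bias}. The third tends to zero in probability by \eqref{mc_clt}. Since $(a-1)/a\to1$, the result follows from Slutsky's theorem.
\end{proof}

\section{Illustration}\label{sec_illus}

We return to the toy Gibbs sampler of \cite[Section 3.1]{CBK}. Its marginal chain is $X_{j+1}=X_j/2+\varepsilon_{j+1}$ with independent $\N(0,3/8)$ innovations, which is reversible and geometrically ergodic with $\Pi=\N(0,1/2)$. For $f(x)=x$ we have $\gamma_h=2^{-1-h}$, so $\sigma_f^2=3/2$ and $\Gamma_f=2$. The limit in Theorem~\ref{thm_clt} is thus $\N(-2c,9/2)$. By Slutsky's theorem, the nominal 95\% interval with endpoints $\bme(1\pm1.96\sqrt{2/a_n})$ has limiting coverage
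\begin{equation}\label{coverage}
\Phi\left(1.96+\tfrac{2\sqrt2}{3}c\right)-\Phi\left(-1.96+\tfrac{2\sqrt2}{3}c\right),
\end{equation}
where $\Phi$ is the standard normal distribution function.

Table~\ref{tab_coverage} evaluates \eqref{coverage} with $c$ replaced by the value of $\sqrt{a_n}/b_n$ at $n=500{,}000$. It also lists the coverages that \cite[Table 1]{CBK} reports from 5,000 simulated runs of that length. The shift $-c\,\Gamma_f$ accounts for most of the undercoverage seen there for the shortest batches.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $b_n=n^{1/2}$ & $b_n=n^{0.4}$ & $b_n=n^{1/3+10^{-5}}$\\
\midrule
$\sqrt{a_n}/b_n$ & 0.038 & 0.269 & 1.000\\
Formula \eqref{coverage} & 0.950 & 0.943 & 0.844\\
Simulation in \cite{CBK} & 0.949 & 0.941 & 0.834\\
\bottomrule
\end{tabular}
\caption{Approximate and simulated coverage in the toy example at $n=500{,}000$.}
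\label{tab_coverage}
\end{table}

\begin{thebibliography}{99}

\bibitem{Bernstein} Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes. \emph{Math. Ann.} 97, 1--59.

\bibitem{Carlstein} Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. \emph{Ann. Statist.} 14, 1171--1179.

\bibitem{CBK} Chakraborty, S., Bhattacharya, S.~K. and Khare, K. (2019). Estimating accuracy of the MCMC variance estimator: a central limit theorem for batch means estimators. arXiv:1911.00915. Journal version: \emph{Statist. Probab. Lett.} 183 (2022), 109337. Our references are to the arXiv version.

\bibitem{CG} Chan, K.~S. and Geyer, C.~J. (1994). Discussion of ``Markov chains for exploring posterior distributions''. \emph{Ann. Statist.} 22, 1747--1758.

\bibitem{CGM} Chien, C., Goldsman, D. and Melamed, B. (1997). Large-sample results for batch means. \emph{Management Sci.} 43, 1288--1295.

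\bibitem{Damerdji} Damerdji, H. (1995). Mean-square consistency of the variance estimator in steady-state simulation output analysis. \emph{Oper. Res.} 43, 282--291.

\bibitem{DFJ} Dharmadhikari, S.~W., Fabian, V. and Jogdeo, K. (1968). Bounds on the moments of martingales. \emph{Ann. Math. Statist.} 39, 1719--1723.

\bibitem{FJ} Flegal, J.~M. and Jones, G.~L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. \emph{Ann. Statist.} 38, 1034--1070.

\bibitem{GL} Gordin, M.~I. and Lif\v{s}ic, B.~A. (1978). The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.} 19, 392--394.

\bibitem{KV} Kipnis, C. and Varadhan, S.~R.~S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.

\bibitem{Neumann} Neumann, M.~H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. \emph{ESAIM Probab. Stat.} 17, 120--134.

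\bibitem{NT} Nummelin, E. and Tuominen, P. (1982). Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. \emph{Stochastic Process. Appl.} 12, 187--202.

\bibitem{Peligrad} Peligrad, M. (2012). Central limit theorem for triangular arrays of non-homogeneous Markov chains. \emph{Probab. Theory Related Fields} 154, 409--428.

\bibitem{PS} Peligrad, M. and Shao, Q.-M. (1995). Estimation of the variance of partial sums for $\rho$-mixing random variables. \emph{J. Multivariate Anal.} 52, 140--157.

\bibitem{PB} Pengel, A. and Bierkens, J. (2021). Strong invariance principles for ergodic Markov processes. arXiv:2111.12603.

\bibitem{Rio} Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM Probab. Stat.} 1, 35--61.

\bibitem{RR} Roberts, G.~O. and Rosenthal, J.~S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2, 13--25.

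\bibitem{SG} Sherman, M. and Goldsman, D. (2002). Large-sample normality of the batch-means variance estimator. \emph{Oper. Res. Lett.} 30, 319--326.

\bibitem{SS} Song, W.~T. and Schmeiser, B.~W. (1995). Optimal mean-squared-error batch sizes. \emph{Management Sci.} 41, 110--123.

\bibitem{Tikhomirov} Tikhomirov, A.~N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

\bibitem{Yokoyama} Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. \emph{Z. Wahrsch. Verw. Gebiete} 52, 45--57.

\end{thebibliography}

\appendix
\section{Proofs of the Two Estimates used in Section~\ref{sec_clt}}

Both estimates are standard, and we derive them from \eqref{gap} to keep the proof self-contained. Bounds like the second hold for general mixing sequences \cite{Yokoyama}. The proof given here combines the decomposition of Gordin and Lif\v{s}ic \cite{GL} with a Taylor expansion argument for martingale moments, as in \cite{DFJ}.

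\begin{proposition}\label{prop_cov}
Let $U$ be a bounded function of $X_1,\dots,X_j$, and let $V$ be a bounded function of $X_{j+m},X_{j+m+1},\dots$. Then $|\cov(U,V)|\le C\lambda^m\|U\|_\infty\|V\|_\infty$.
\end{proposition}

\begin{proof}
Write $E(V\mid X_{j+m})=v(X_{j+m})$, so that $E_\pi v=EV$ and $\|v\|_2\le\|V\|_\infty$. By the Markov property, $\cov(U,V)=E[U\,(K^mv(X_j)-E_\pi v)]$. Now apply \eqref{gap}.
\end{proof}

\begin{proposition}\label{prop_moment}
The norms $\|K^hf_0\|_p$ decay geometrically in $h$, and $\|S_r\|_p=O(\sqrt r)$.
\end{proposition}

\begin{proof}
Define $\eta\in(0,1)$ by $1/p=\eta+(1-\eta)/q$. By H\"older's inequality and \eqref{gap},
\[
\|K^hf_0\|_p\le\|K^hf_0\|_1^{\eta}\,\|K^hf_0\|_q^{1-\eta}\le(C\lambda^h)^\eta\|f_0\|_q ,
\]
which is the first claim. Hence $g=\sum_{h\ge0}K^hf_0$ belongs to $L^p(\Pi)$ and satisfies $g-Kg=f_0$. It follows that
\[
S_r=M_r+g(X_1)-g(X_{r+1}),\qquad\text{where }M_r=\sum_{j=1}^rD_j,\quad D_j=g(X_{j+1})-Kg(X_j).
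\]
It therefore suffices to bound $u=\|M_r\|_p$. Since $E(D_j\mid X_1,\dots,X_j)=0$, Jensen's inequality gives $\|M_j\|_p\le u$ for $j\le r$. In particular, the common value $d$ of the norms $\|D_j\|_p$ satisfies $d=\|M_1\|_p\le u$. For real $x$ and $y$, Taylor's theorem gives
\[
|x+y|^p\le|x|^p+p|x|^{p-2}xy+p^2(|x|+|y|)^{p-2}y^2 .
\]
Put $x=M_{j-1}$ and $y=D_j$, with $M_0=0$, and take expectations. The term linear in $y$ has mean zero, so by H\"older's inequality
\[
E|M_j|^p-E|M_{j-1}|^p\le p^2(2u)^{p-2}d^2\qquad(1\le j\le r).
\]
Summing over $j$ gives $u^p\le rp^2(2u)^{p-2}d^2$, and so $u^2\le2^{p-2}p^2d^2\,r$.
\end{proof}

\end{document}
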